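\documentclass[12pt]{article}

\usepackage{a4wide}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill $\Box$\medskip}

\numberwithin{equation}{section}

\newcommand{\ub}{\overline{u}}
\newcommand{\LO}{{L^2(\Omega)}}
\newcommand{\Jr}{\widetilde{\mathcal{J}}}

\begin{document}

\title{A short proof of finite element error estimates for elliptic
  optimal control problems with energy regularization and
  state or control constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
  We consider the distributed optimal control of the Poisson equation, with
  the control measured in $H^{-1}$ and with box constraints on either the
  state or the control. For an admissible target in $H^2$, an $H^2$ regular
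  polytopal domain, and the regularization parameter $\varrho=h^2$, Gangl,
  L\"oscher and Steinbach showed that piecewise linear finite elements
  approximate the optimal state with order $h^2$ in $L^2$ and with order $h$
  in $H^1$. We obtain this result for both kinds of constraints from the
  triangle inequality, by comparing the continuous and the discrete state
  with the unconstrained minimizer. The proof needs no multipliers, no
  active sets, no regularity of the constrained state, and no Falk type
  lemma, and the barrier functions drop out of the bounds. As a supplement
  for state constraints, we prove the order $h^r$ for the $L^2$ distance to
  a target of Sobolev regularity $r\in[0,2]$ which lies between two fixed
  $H^2$ barriers of opposite sign, all with homogeneous boundary conditions.
\end{abstract}

\section{Introduction}
In a tracking type optimal control problem, the distance of the state from
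a target is weighed against the cost of the control, see, e.g.,
\cite{Troeltzsch}. When the state equation is the Poisson equation and the
cost is the energy norm, the control can be eliminated, and a singularly
perturbed problem for the state remains. Without constraints, its
regularization error was estimated by Neum\"uller and Steinbach \cite{NS},
and its finite element error by Langer, Steinbach and Yang \cite{LSY}.
Constraints turn this problem into a variational inequality
\cite{LionsStampacchia}. Gong and Tan \cite{GongTan} analyzed state
constraints for a fixed regularization parameter. Gangl, L\"oscher and
Steinbach \cite{GLS} coupled this parameter to the mesh size, and they
treated both state and control constraints. The approach has since been
carried over to parabolic problems \cite{LRS1,LRS2} and to an abstract
setting \cite{LLSY}.

The setting of \cite{GLS} is the following. Let
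$\Omega\subset\mathbb{R}^n$, $n=1,2,3$, be a bounded Lipschitz domain, let
$\ub\in L^2(\Omega)$ be the target, and let $\varrho>0$. One minimizes
\[
  \mathcal{J}(u,z)=\frac12\,\|u-\ub\|_\LO^2
  +\frac12\,\varrho\,\|z\|^2_{H^{-1}(\Omega)}
\]
over states $u\in H^1_0(\Omega)$ and controls $z\in H^{-1}(\Omega)$ with
$-\Delta u=z$. Because of $\|z\|_{H^{-1}(\Omega)}=\|\nabla u\|_\LO$, the
optimal state $u_\varrho$ is the minimizer of
\begin{equation}\label{reduced}
  \Jr(u)=\frac12\,\|u-\ub\|_\LO^2+\frac12\,\varrho\,\|\nabla u\|^2_\LO
\end{equation}
over a closed convex set $K\subset H^1_0(\Omega)$. This set describes either
state constraints $g_-\le u\le g_+$ or control constraints
$f_-\le-\Delta u\le f_+$. The discrete state $u_{\varrho h}$ minimizes $\Jr$
over a set $K_h$ of piecewise linear functions, which in general is not
contained in $K$. The sets, and the assumptions on the domain and the mesh,
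are specified in Section~\ref{sec:FEM}. We write
\[
  H^1_\Delta(\Omega):=\{v\in H^1_0(\Omega):\Delta v\in L^2(\Omega)\}.
\]
The main result of \cite{GLS}, Theorems 3.2 and 3.4 in the arXiv version to
which we refer throughout, states for $\ub\in K\cap H^1_\Delta(\Omega)$ and
$\varrho=h^2$ that
\begin{equation}\label{GLS estimate}
  \|u_\varrho-u_{\varrho h}\|^2_\LO
  +h^2\,\|\nabla(u_\varrho-u_{\varrho h})\|^2_\LO
  \le c\,h^4\,\Big[\|\Delta\ub\|^2_\LO+B^2\Big].
\end{equation}
Here $B=\|\Delta g_\pm\|_\LO$ for state constraints with
$g_\pm\in H^1_\Delta(\Omega)$, and $B=\|f_\pm\|_\LO$ for control
constraints. The proof in \cite{GLS} first bounds $\Delta u_\varrho$ in
$L^2(\Omega)$, by studying a multiplier on the active and inactive sets,
separately for each kind of constraint. An estimate in the manner of Falk
\cite{Falk} then reduces the error to the approximation of $u_\varrho$.
The term $B$ stems from the first step, and its counterpart is also present
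in the parabolic estimate stated in \cite{LRS2}.

Our aim is to prove \eqref{GLS estimate} without either step, and with
$B=0$. The right hand side of \eqref{GLS estimate} has the same order as
the squared regularization error, so nothing is lost by approximating the
target instead of $u_\varrho$. The target is smooth and admissible by
assumption. Moreover, $u_\varrho$ and $u_{\varrho h}$ are the points of $K$
and $K_h$ nearest to one and the same function, the unconstrained minimizer.
The triangle inequality then gives the result.

The ingredients are known. That a symmetric variational inequality describes
a metric projection is classical, see \cite{LionsStampacchia}. The
regularization error estimate in Lemma~\ref{lem:reg} goes back to \cite{NS}.
For unconstrained problems, Cea's lemma is reduced to the approximation of
the target in \cite[(3.17)]{LRS1} and \cite[Lemma~2]{LLSY}. This is the
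closest argument known to us, and Lemma~\ref{lem:main} is its counterpart
for two unrelated convex sets. The two approximation operators which we
apply to $\ub$ are those applied to $u_\varrho$ in \cite{GLS}. Finally,
minimizing \eqref{reduced} over $K$ is an instance of constrained Tikhonov
regularization, whose finite dimensional approximation was studied by
Neubauer \cite{Neubauer}.

Section~\ref{sec:reg} contains two elementary facts on the unconstrained
minimizer, and Section~\ref{sec:FEM} completes the proof of
\eqref{GLS estimate}. Section~\ref{sec:rough} is a supplement on which this
proof does not rely. It concerns the estimate for less regular targets in
\cite[Corollary~3.3]{GLS}. We prove the asserted order $h^r$ for all
$r\in[0,2]$, and we show that the constant in that estimate is independent
of the barriers precisely when $r=0$ or $r>n/2$. We close with some
conclusions.

\section{Regularization error estimates}\label{sec:reg}
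We equip $H^1_0(\Omega)$ with the inner product and the norm
\[
  \langle u,v\rangle_\varrho:=\langle u,v\rangle_\LO
  +\varrho\,\langle\nabla u,\nabla v\rangle_\LO,\qquad
  \|v\|_\varrho:=\langle v,v\rangle_\varrho^{1/2},
\]
and we define $w_\varrho\in H^1_0(\Omega)$ by
\begin{equation}\label{def w}
  \langle w_\varrho,v\rangle_\varrho=\langle\ub,v\rangle_\LO
  \quad\mbox{for all } v\in H^1_0(\Omega).
\end{equation}

\begin{lemma}\label{lem:nearest}
  Let $C\subset H^1_0(\Omega)$ be nonempty, closed and convex. Then $\Jr$
  has a unique minimizer $u_C$ in $C$, and
  \begin{equation}\label{nearest}
    \|u_C-w_\varrho\|_\varrho\le\|v-w_\varrho\|_\varrho
    \quad\mbox{for all } v\in C.
  \end{equation}
\end{lemma}

\begin{proof}
  By \eqref{def w},
  \[
    2\,\Jr(v)=\|v\|_\varrho^2-2\,\langle w_\varrho,v\rangle_\varrho
    +\|\ub\|_\LO^2
    =\|v-w_\varrho\|_\varrho^2-\|w_\varrho\|_\varrho^2+\|\ub\|^2_\LO .
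  \]
  To minimize $\Jr$ over $C$ is therefore to project $w_\varrho$ onto $C$.
\end{proof}

\noindent
In particular, $w_\varrho$ is the unconstrained minimizer. The projection
$u_C\in C$ is characterized by
$\langle u_C,v-u_C\rangle_\varrho\ge\langle\ub,v-u_C\rangle_\LO$ for all
$v\in C$. For $C=K$ and $C=K_h$ these are the variational inequalities by
which $u_\varrho$ and $u_{\varrho h}$ are given in \cite{GLS}.

\begin{lemma}\label{lem:reg}
  For $\ub\in H^1_\Delta(\Omega)$ we have
  $\|\ub-w_\varrho\|_\varrho\le\varrho\,\|\Delta\ub\|_\LO$.
\end{lemma}

\begin{proof}
  From \eqref{def w} we get
  \begin{equation}\label{error equation}
    \langle\ub-w_\varrho,v\rangle_\varrho
    =\varrho\,\langle\nabla\ub,\nabla v\rangle_\LO
    \quad\mbox{for all } v\in H^1_0(\Omega).
  \end{equation}
  The right hand side equals $-\varrho\,\langle\Delta\ub,v\rangle_\LO$, which
  is at most $\varrho\,\|\Delta\ub\|_\LO\|v\|_\varrho$. Now take
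  $v=\ub-w_\varrho$.
\end{proof}

\section{Finite element discretization}\label{sec:FEM}
From now on we make the same assumptions on the domain and the mesh as
\cite{GLS}. The domain $\Omega$ is an interval, a polygon or a polyhedron,
and it is $H^2$ regular, i.e.,
\[
  H^1_\Delta(\Omega)=H^1_0(\Omega)\cap H^2(\Omega),\qquad
  \|v\|_{H^2(\Omega)}\le c\,\|\Delta v\|_\LO
  \quad\mbox{for all } v\in H^1_\Delta(\Omega).
\]
This holds, e.g., if $\Omega$ is convex. Since $n\le3$, functions in
$H^1_\Delta(\Omega)$ are continuous on $\overline\Omega$. Let
$V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear
functions on a conforming, shape regular simplicial mesh with maximal element
diameter $h$. The mesh need not be quasi-uniform. In this section, $c$
denotes constants which depend only on $\Omega$ and on the shape regularity.

Let $I_h$ be the nodal interpolation operator, and let
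$P_h:H^1_0(\Omega)\to V_h$ be the Ritz projection, defined by
$\langle\nabla P_hv,\nabla v_h\rangle_\LO=\langle\nabla v,\nabla v_h\rangle_\LO$
for all $v_h\in V_h$. All we need from finite element theory are the
textbook estimates of order $h^2$ in $L^2(\Omega)$ and of order $h$ in
$H^1(\Omega)$ for these two linear operators, see
\cite[Chapters 4 and 5]{BrennerScott}. For $\varrho=h^2$ they read
\begin{equation}\label{approx}
  \|v-I_hv\|_\varrho+\|v-P_hv\|_\varrho\le c\,h^2\,\|\Delta v\|_\LO
  \quad\mbox{for all } v\in H^1_\Delta(\Omega).
\end{equation}

\begin{lemma}\label{lem:main}
  Let $u_\varrho$ and $u_{\varrho h}$ minimize $\Jr$ over nonempty closed
  convex sets $K\subset H^1_0(\Omega)$ and $K_h\subset V_h$, respectively.
  If $\ub\in K$, then for every $v_h\in K_h$,
  \begin{equation}\label{main}
    \max\Big\{\|u_\varrho-u_{\varrho h}\|_\varrho,\,
    \|\ub-u_{\varrho h}\|_\varrho\Big\}
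    \le2\,\|\ub-w_\varrho\|_\varrho+\|\ub-v_h\|_\varrho .
  \end{equation}
\end{lemma}

\begin{proof}
  Using \eqref{nearest} for $C=K$ and for $C=K_h$, we find
  \[
    \|u_\varrho-w_\varrho\|_\varrho\le\|\ub-w_\varrho\|_\varrho,\qquad
    \|u_{\varrho h}-w_\varrho\|_\varrho\le\|v_h-w_\varrho\|_\varrho
    \le\|\ub-w_\varrho\|_\varrho+\|\ub-v_h\|_\varrho .
  \]
  Both bounds follow by the triangle inequality through $w_\varrho$.
\end{proof}

\noindent
It only remains to name one element of $K_h$ which is close to the target.

\subsection{State constraints}
For barriers $g_\pm\in C(\overline\Omega)$, and thus in particular for
$g_\pm\in H^1_\Delta(\Omega)$, consider the closed convex sets
\begin{align*}
  K_s&:=\{v\in H^1_0(\Omega):g_-\le v\le g_+\mbox{ a.e.\ in }\Omega\},\\
  K_{sh}&:=\{v_h\in V_h:I_hg_-\le v_h\le I_hg_+\mbox{ in }\Omega\}.
\end{align*}
If $v\in K_s$ is continuous on $\overline\Omega$, then $g_-\le v\le g_+$
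holds at every node. Hence
\begin{equation}\label{Ih admissible}
  I_hv\in K_{sh}\quad\mbox{for all } v\in K_s\cap C(\overline\Omega).
\end{equation}

\begin{theorem}\label{thm:state}
  Let $g_\pm\in C(\overline\Omega)$, $\ub\in K_s\cap H^1_\Delta(\Omega)$, and
  $\varrho=h^2$. Then the minimizers $u_\varrho\in K_s$ and
  $u_{\varrho h}\in K_{sh}$ of $\Jr$ satisfy
  \begin{equation}\label{final}
    \|u_\varrho-u_{\varrho h}\|^2_\LO
    +h^2\,\|\nabla(u_\varrho-u_{\varrho h})\|^2_\LO
    \le c\,h^4\,\|\Delta\ub\|^2_\LO .
  \end{equation}
  The same bound holds with $\ub$ in place of $u_\varrho$.
\end{theorem}

\begin{proof}
  By \eqref{Ih admissible} we may take $v_h=I_h\ub$ in \eqref{main}. By
  Lemma~\ref{lem:reg} and \eqref{approx}, the right hand side is then at most
  $c\,h^2\,\|\Delta\ub\|_\LO$. Squaring gives the assertion.
\end{proof}

\subsection{Control constraints}
For $f_\pm\in L^2(\Omega)$, the constraints on the control are imposed in the
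weak form
\begin{equation}\label{weak box}
  \langle f_-,\phi\rangle_\LO\le\langle\nabla v,\nabla\phi\rangle_\LO
  \le\langle f_+,\phi\rangle_\LO .
\end{equation}
The corresponding closed convex sets are
\begin{align*}
  K_c&:=\{v\in H^1_0(\Omega):\mbox{\eqref{weak box} holds for all }
  \phi\in H^1_0(\Omega),\ \phi\ge0\},\\
  K_{ch}&:=\{v\in V_h:\mbox{\eqref{weak box} holds for all }
  \phi\in V_h,\ \phi\ge0\}.
\end{align*}

\begin{theorem}\label{thm:control}
  Let $f_\pm\in L^2(\Omega)$, $\ub\in K_c\cap H^1_\Delta(\Omega)$, and
  $\varrho=h^2$. Then the minimizers $u_\varrho\in K_c$ and
  $u_{\varrho h}\in K_{ch}$ of $\Jr$ satisfy \eqref{final}. The same bound
  holds with $\ub$ in place of $u_\varrho$.
\end{theorem}

\begin{proof}
  For $\phi\in V_h$, the middle term in \eqref{weak box} has the same value
  for $v=P_h\ub$ as for $v=\ub$. Hence $P_h\ub\in K_{ch}$. Take $v_h=P_h\ub$
  in \eqref{main}, and apply Lemma~\ref{lem:reg} and \eqref{approx}.
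\end{proof}

\noindent
This completes the proof of \eqref{GLS estimate}, with $B=0$, for both kinds
of constraints.

\section{Less regular targets}\label{sec:rough}
In this section we consider state constraints with $\varrho=h^2$. For
$r\in[0,1]$ let $X^r:=[L^2(\Omega),H^1_0(\Omega)]_r$ with the interpolation
norm, and for $r\in(1,2]$ let $X^r:=H^1_0(\Omega)\cap H^r(\Omega)$ with the
norm of $H^r(\Omega)$. The constants $c$ may now also depend on $r$. For a
target $\ub\in X^r$ between barriers $g_-\le0\le g_+$, the estimate
\begin{equation}\label{GLS corollary}
  \|u_{\varrho h}-\ub\|_\LO\le C\,h^r\,
  \Big(\|\ub\|_{X^r}^2+\|g_-\|^2_{H^r(\Omega)}
  +\|g_+\|^2_{H^r(\Omega)}\Big)^{1/2}
\end{equation}
is deduced in \cite[Corollary~3.3]{GLS} by interpolating between $r=0$ and
$r=2$. This step needs care, since $u_{\varrho h}$ depends nonlinearly on the
data, and the data are subject to inequalities. We will interpolate only the
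linear problem \eqref{def w}.

\begin{lemma}\label{lem:interp}
  Let $\ub\in X^r$, $r\in[0,2]$. Then
  $\|\ub-w_\varrho\|_\LO\le c\,h^r\,\|\ub\|_{X^r}$. For $r\in[1,2]$ the same
  bound holds for $\|\ub-w_\varrho\|_\varrho$.
\end{lemma}

\begin{proof}
  For $u\in H^1(\Omega)$ define $Eu\in H^1_0(\Omega)$ by
  $\langle Eu,v\rangle_\varrho=\varrho\,\langle\nabla u,\nabla v\rangle_\LO$
  for all $v\in H^1_0(\Omega)$. Testing with $v=Eu$ gives
  $\|Eu\|_\varrho\le h\,\|\nabla u\|_\LO$, and also
  $\|Eu\|_\varrho\le h^2\,\|\Delta u\|_\LO$ if $u\in H^2(\Omega)$.
  Interpolation between $H^1(\Omega)$ and $H^2(\Omega)$ yields
  $\|Eu\|_\varrho\le c\,h^r\,\|u\|_{H^r(\Omega)}$ for $r\in[1,2]$. This is the
  assertion for these $r$, because \eqref{error equation} holds for all
  $\ub\in H^1_0(\Omega)$ and says that $E\ub=\ub-w_\varrho$. For $r=0$ we have
  $\|\ub-w_\varrho\|_\LO^2\le2\,\Jr(w_\varrho)\le2\,\Jr(0)=\|\ub\|^2_\LO$.
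  Interpolation of the linear map $\ub\mapsto\ub-w_\varrho$ covers
  $r\in(0,1)$.
\end{proof}

\noindent
For $r\le n/2$ the target need not have nodal values, and we replace it by a
smooth admissible function. We construct this function by a bounded penalty,
an idea from the regularity theory of obstacle problems, cf.\
\cite{BrezisStampacchia,LewyStampacchia}. For $g_\pm\in H^1_\Delta(\Omega)$
we write $G:=\|\Delta g_-\|_\LO+\|\Delta g_+\|_\LO$.

\begin{lemma}\label{lem:smooth}
  Let $g_\pm\in H^1_\Delta(\Omega)$ and $\ub\in L^2(\Omega)$ with
  $g_-\le\ub\le g_+$ a.e. Then there exists
  $y\in K_s\cap H^1_\Delta(\Omega)$ such that
  \[
    \|y-w_\varrho\|_\varrho\le\varrho\,G,\qquad
    \varrho\,\|\Delta y\|_\LO\le\|\ub-w_\varrho\|_\LO+2\,\varrho\,G .
  \]
\end{lemma}

\begin{proof}
  Set $\mu:=\varrho\,(|\Delta g_-|+|\Delta g_+|)$. The functional
  \[
    j(v):=\int_\Omega\mu(x)\,
    \mathrm{dist}\big(v(x),[g_-(x),g_+(x)]\big)\,dx
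  \]
  is nonnegative, convex, and Lipschitz continuous on $L^2(\Omega)$ with
  constant $\varrho\,G$. Thus $\frac12\|v-w_\varrho\|_\varrho^2+j(v)$ has a
  minimizer $y\in H^1_0(\Omega)$. Comparing $y$ with $y-t\phi$, using the
  convexity of $j$, and letting $t\downarrow0$, we obtain
  \begin{equation}\label{penalty}
    \langle y-w_\varrho,\phi\rangle_\varrho\le j(y-\phi)-j(y)
    \le\varrho\,G\,\|\phi\|_\LO\quad\mbox{for all }\phi\in H^1_0(\Omega).
  \end{equation}
  The choice $\phi=y-w_\varrho$ gives the first bound. By \eqref{def w} and
  \eqref{penalty}, the distribution $-\varrho\Delta y+y-\ub$ belongs to
  $L^2(\Omega)$ and has norm at most $\varrho\,G$. Together with the first
  bound this gives the second. For $\phi=\max\{y-g_+,0\}\in H^1_0(\Omega)$ we
  have $j(y-\phi)-j(y)=-\langle\mu,\phi\rangle_\LO$, so that
  \begin{align*}
    \|\phi\|_\varrho^2=\langle y-g_+,\phi\rangle_\varrho
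    &=\langle y-w_\varrho,\phi\rangle_\varrho
    +\langle\ub-g_++\varrho\Delta g_+,\phi\rangle_\LO\\
    &\le\langle\varrho\Delta g_+-\mu,\phi\rangle_\LO\le0 .
  \end{align*}
  Hence $y\le g_+$. Likewise, $\phi=\min\{y-g_-,0\}$ satisfies
  $\|\phi\|_\varrho^2\le\langle\varrho\Delta g_-+\mu,\phi\rangle_\LO\le0$,
  and hence $y\ge g_-$.
\end{proof}

\begin{theorem}\label{thm:rough}
  Let $g_\pm\in C(\overline\Omega)$ with $g_-\le0\le g_+$, and let
  $\ub\in X^r$, $r\in[0,2]$, with $g_-\le\ub\le g_+$ a.e. Let $u_{\varrho h}$
  minimize $\Jr$ over $K_{sh}$, where $\varrho=h^2$. If
  $g_\pm\in H^1_\Delta(\Omega)$, then
  \begin{equation}\label{rough all r}
    \|u_{\varrho h}-\ub\|_\LO\le c\,\Big(h^r\,\|\ub\|_{X^r}+h^2\,G\Big).
  \end{equation}
  If $r=0$ or $r>n/2$, then, without this assumption on $g_\pm$,
  \begin{equation}\label{rough uniform}
    \|u_{\varrho h}-\ub\|_\LO\le c\,h^r\,\|\ub\|_{X^r}.
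  \end{equation}
\end{theorem}

\begin{proof}
  Let $g_\pm\in H^1_\Delta(\Omega)$, and take $y$ from
  Lemma~\ref{lem:smooth}. Since $I_hy\in K_{sh}$, we conclude from
  \eqref{nearest} and \eqref{approx} that
  \[
    \|u_{\varrho h}-w_\varrho\|_\varrho
    \le\|I_hy-y\|_\varrho+\|y-w_\varrho\|_\varrho
    \le c\,\Big(\|\ub-w_\varrho\|_\LO+h^2\,G\Big).
  \]
  The triangle inequality and Lemma~\ref{lem:interp} give
  \eqref{rough all r}.

  We turn to \eqref{rough uniform}. If $r>n/2$ and $r\ge1$, then
  $\ub\in K_s\cap C(\overline\Omega)$, and nodal interpolation satisfies
  $\|\ub-I_h\ub\|_\varrho\le c\,h^r\,\|\ub\|_{H^r(\Omega)}$, see
  \cite{DupontScott}. We apply \eqref{main} with $v_h=I_h\ub$, and then
  Lemma~\ref{lem:interp}. In the other cases we use
  \begin{equation}\label{cost comparison}
    \|u_{\varrho h}-\ub\|^2_\LO\le2\,\Jr(u_{\varrho h})\le2\,\Jr(v_h)
    \quad\mbox{for all } v_h\in K_{sh}.
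  \end{equation}
  For $r=0$ we take $v_h=0$.

  There remains the case $n=1$, $1/2<r<1$, in which $\ub$ is continuous and
  vanishes on $\partial\Omega$. Divide $\overline\Omega$ by points $t_i$ into
  closed intervals with lengths in $[h,2h]$, and let $\omega_i$ be the union
  of those which contain $t_i$. By the scaled Sobolev embedding, the length
  $\delta_i$ of the interval $\ub(\omega_i)$ satisfies
  $\delta_i^2\le c\,h^{2r-1}\,|\ub|^2_{H^r(\omega_i)}$, with the
  Sobolev--Slobodeckij seminorm. Let $v$ be continuous and piecewise linear
  on this auxiliary grid, where $v(t_i)$ is the point of $\ub(\omega_i)$
  nearest to $0$. For $x\in[t_i,t_{i+1}]$, the values $v(t_i)$ and
  $v(t_{i+1})$ lie between $0$ and $\ub(x)$, and they differ from $\ub(x)$ by
  at most $\delta_i$ and $\delta_{i+1}$, respectively. Hence $v\in K_s$, and
  both $|v-\ub|$ and $h\,|v'|$ are bounded by $\delta_i+\delta_{i+1}$ on
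  $(t_i,t_{i+1})$. Summation gives
  \[
    \|v-\ub\|_\LO^2+h^2\,\|v'\|_\LO^2\le c\,h\sum_i\delta_i^2
    \le c\,h^{2r}\,\|\ub\|^2_{X^r}.
  \]
  In one dimension we have $\|v-I_hv\|_\LO\le h\,\|v'\|_\LO$ and
  $\|(I_hv)'\|_\LO\le\|v'\|_\LO$. Thus \eqref{cost comparison} with
  $v_h=I_hv$ proves \eqref{rough uniform}.
\end{proof}

\noindent
For fixed barriers $g_\pm\in H^1_\Delta(\Omega)$, for which $K_{sh}$ is
defined in \cite{GLS}, the bound \eqref{rough all r} gives
\eqref{GLS corollary} for all $r\in[0,2]$, with a constant $C$ which depends
on $g_\pm$ but not on $\ub$ or $h$. This includes discontinuous targets. By
\eqref{rough uniform}, $C$ is also independent of $g_\pm$ if $r=0$ or
$r>n/2$. For the other values of $r$ this is impossible.

\begin{proposition}\label{prop:counter}
  Let $0<r\le n/2$, and consider any family of meshes with $h\to0$. There is
  no constant $C$ such that \eqref{GLS corollary} holds on all these meshes
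  for all $g_\pm\in H^1_\Delta(\Omega)$ with $g_-\le0\le g_+$ and $g_-<g_+$
  in $\Omega$, and for all $\ub\in K_s\cap H^1_\Delta(\Omega)$.
\end{proposition}

\begin{proof}
  Let $g_-\in H^1_\Delta(\Omega)$ solve $\Delta g_-=1$, so that $g_-<0$ in
  $\Omega$. Choose $\chi\in C_0^\infty(\Omega)$ with $\chi\ge0$,
  $\chi\not\equiv0$, and $\zeta\in C_0^\infty(\mathbb{R}^n)$ with
  $0\le\zeta\le1$, $\zeta(0)=1$. Fix a mesh with nodes $x_k$. For large $m$,
  the functions
  \[
    \chi_m(x):=\chi(x)\,\Big(1-\sum_k\zeta\big(m(x-x_k)\big)\Big)
  \]
  are nonnegative and vanish at all nodes. As $m\to\infty$, the functions
  $\zeta(m\,\cdot)$ tend to zero in $L^2(\mathbb{R}^n)$. By scaling they
  remain bounded in $H^r(\mathbb{R}^n)$, since $r\le n/2$. Multiplication by
  $\chi$ is bounded from $H^r(\mathbb{R}^n)$ to $X^r$, so $\chi_m\to\chi$
  weakly in $X^r$. By Mazur's lemma, a sequence of convex combinations of the
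  $\chi_m$ converges to $\chi$ in the norm of $X^r$. Take such a combination
  as $\ub=g_+$. Then $u_{\varrho h}\le I_hg_+=0\le\ub$, and therefore
  $\|u_{\varrho h}-\ub\|_\LO\ge\|\ub\|_\LO$. In the limit,
  \eqref{GLS corollary} would imply
  \[
    \|\chi\|_\LO\le C\,h^r\,\Big(\|\chi\|^2_{X^r}+\|g_-\|^2_{H^r(\Omega)}
    +\|\chi\|^2_{H^r(\Omega)}\Big)^{1/2}.
  \]
  Since $\chi$ and $g_-$ do not depend on the mesh, this fails for small $h$.
\end{proof}

\section{Conclusions}
For admissible targets in $H^1_\Delta(\Omega)$ and $\varrho=h^2$, the finite
element error estimates of \cite{GLS} for the optimal state follow from the
nearest point property \eqref{nearest}, one integration by parts, and linear
approximation theory. The form of the constraints enters only through the
inclusions $I_h\ub\in K_{sh}$ and $P_h\ub\in K_{ch}$, which is why the
barriers are absent from the bounds. Like \eqref{GLS estimate},
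Theorems~\ref{thm:state} and~\ref{thm:control} require an admissible target
and a regularization parameter tied to the mesh size. They make no claim on
convergence for fixed $\varrho$. For state constraints and targets of
regularity $0<r\le n/2$, the order $h^r$ persists for fixed barriers in
$H^1_\Delta(\Omega)$, but the $H^r$ norms of the data alone do not control
the constant.

\end{document}
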